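\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cv}{\mathbf{c}}

\title{Proportionality above a Threshold in Claims Problems:\\ A Short Proof by Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A P--CEA rule pays claims up to a threshold and divides the rest of the estate in proportion to the unpaid claims. Bandyopadhyay, Ertemel, Kumar and Mukherjee (2026) state that two axioms characterize these rules: \emph{No Advantageous Reallocation} above the threshold and a \emph{Sustainable Lower Bound} on awards. We give a short, self-contained proof that does without Cauchy's functional equation: a deviation from the P--CEA rule can always be doubled, while awards are bounded. The statement needs one correction. It fails at \emph{bilateral} problems, where some estate remains after the baseline is paid, two claims exceed the threshold, and all other claims are strictly below it. We prove the characterization at every other problem and show that the axioms leave the awards undetermined at every bilateral one. With a variable population, adding consistency removes the exception.
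\end{abstract}

\section{Introduction}

In a \emph{claims problem}, an estate is too small to honor all the claims on it. The Proportional rule pays everyone the same fraction of her claim. The Constrained Equal Awards (CEA) rule pays everyone the same amount, except that nobody gets more than she claims. The \emph{P--CEA family} of \citet{bekm2026} combines the two: claims are paid up to a threshold $L$, and what remains is divided proportionally.

The main result of that paper, its Theorem~1, states that these are the only rules satisfying two axioms. Under $NAR_L$, agents above the threshold cannot change their joint award by transferring claims among themselves, provided that none of them drops below it. Under $SLBA_L$, every claim is honored up to the threshold. The proof runs a chain of reallocations to reach a version of Cauchy's equation, and then cites the theorem that its bounded solutions are linear. We show that a more direct argument is available.

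\subsection{Overview of Our Results}

Our first contribution is the proof. We measure how far each award deviates from the P--CEA award. Deviations add up to zero, and $NAR_L$ makes an agent's deviation a function of her own claim. If some deviation is not zero, we can arrange for two agents to have that deviation at the same time, and a third agent must then offset both. Her deviation is twice as large. Since awards are bounded, this cannot go on.

Our second contribution is to determine exactly where the statement is true. The argument needs three agents at or above the threshold. So does the original proof, which uses three agents above it although the theorem does not assume that they exist. When exactly two agents reach the threshold, both exceed it, and some estate is left to divide, we call the problem \emph{bilateral}. At such problems the original statement is false (Example~\ref{ex}). Theorem~\ref{main} proves it at all other problems, with no additional axiom, and Proposition~\ref{sharp} shows that not one bilateral problem can be included. With a variable population and consistency, the characterization holds at all problems (Corollary~\ref{cons}).

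\subsection{Relevant Literature}

The model goes back to \citet{oneill1982} and is surveyed by \citet{thomson2019}. No advantageous reallocation is due to \citet{moulin1985}. Its connection with proportionality was developed by \citet{moulin1987} and \citet{chun1988}, and in a general framework with at least three agents by \citet{jms2007}. These results are the closest earlier work: the substance of Theorem~\ref{main} is the classical characterization of the Proportional rule, applied to the claims in excess of the threshold. \citet{anw1984} treat a parallel question in the aggregation of opinions.

The proofs known to us follow a common route. One shows that an award depends only on the agent's own claim and on aggregates, compares the award functions of different agents, derives additivity, proves or cites that a regular additive function on an interval is linear, and computes the slope. \citet[Theorem~1]{ww2019} state and prove the linearity result on an interval. In a recent variant, \citet[Theorem~4]{mm2025} assume continuity and equal treatment of equals and solve Jensen's equation instead. We keep the first step of this route, which is standard, and replace all the later steps by two applications of the budget constraint.

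The device of subtracting the expected answer and showing that a bounded remainder must vanish is old. It appears in textbook proofs that bounded additive functions are linear \citep[see][]{aczel1966}, and it is related to the doubling argument of \citet{hyers1941} and to the Herglotz trick \citep{az2018}. What we add is its direct application to the rule, so that additivity never has to be established. None of the results cited here is used in our proofs.

\subsection{Structure of the Paper}

Section~2 sets out the model. Section~3 proves the characterization and then examines the bilateral problems. Section~4 transfers the result to losses, and Section~5 concludes.

\section{Model}

Let $N$ be a finite set of agents. A \emph{claims problem} is a pair $(\cv,e)$ with $\cv\in\mathbb{R}^N_+$ and $0\le e<c_N$, where $c_N=\sum_{i\in N}c_i$. Claims need not be listed in increasing order. A \emph{rule} $\varphi$ assigns to each problem a vector of awards with $0\le\varphi_i(\cv,e)\le c_i$ for all $i$ and $\sum_{i\in N}\varphi_i(\cv,e)=e$. We refer to the last condition as \emph{budget balance}.

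\subsection{Benchmark Rules}

The Proportional rule selects $(e/c_N)\cv$. The CEA rule selects $(\min\{c_i,\lambda\})_{i\in N}$, where $\lambda$ solves $\sum_{i\in N}\min\{c_i,\lambda\}=e$. The solution exists and is unique, because this sum increases continuously and strictly until it reaches $c_N$.

\subsection{The Family of Compromise Rules}

Fix $L\ge0$. When the estate cannot pay all claims up to $L$, \citet{bekm2026} lower the threshold to $\lambda$, both in the rule and in the axioms. We follow this convention and write $\ell=\min\{L,\lambda\}$ for the effective threshold. Define the baseline awards, the residual estate and the total residual claim by
\[
c_i^L=\min\{c_i,\ell\},\qquad e^L=e-\sum_{i\in N}c_i^L,\qquad r=c_N-\sum_{i\in N}c_i^L .
\]
Then $0\le e^L<r$. Moreover, $e^L>0$ if and only if $\sum_{i\in N}\min\{c_i,L\}<e$, and in that case $\ell=L$. Let $A=\{i\in N: c_i\ge\ell\}$.

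\begin{definition}[The P--CEA Rule with Parameter $L$]
For each problem $(\cv,e)$,
\[
\psi^L(\cv,e)=\cv^L+\frac{e^L}{r}\,(\cv-\cv^L).
\]
\end{definition}

\begin{definition}[Bilateral Problem]
A problem is \emph{bilateral} if $e^L>0$ and $A$ consists of exactly two agents, both of whom claim strictly more than $L$.
\end{definition}

\section{Axiomatic Characterizations}

Given $(\cv,e)$, call $\cv'$ a \emph{reallocation of $\cv$ by $S\subseteq N$} if $c_i>\ell$ and $c_i'\ge\ell$ for all $i\in S$, the total claim of $S$ is unchanged, and $c_i'=c_i$ for all $i\notin S$. The two axioms of \citet{bekm2026} are as follows.

\begin{axiom}[No Advantageous Reallocation, $NAR_L$]
For each problem $(\cv,e)$ and each reallocation $\cv'$ of $\cv$ by a coalition $S$,
\[
\sum_{i\in S}\varphi_i(\cv',e)=\sum_{i\in S}\varphi_i(\cv,e).
\]
\end{axiom}

\begin{axiom}[Sustainable Lower Bound on Awards, $SLBA_L$]
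For each problem $(\cv,e)$ and each $i\in N$, we have $\varphi_i(\cv,e)\ge c_i^L$.
\end{axiom}

Since no award exceeds the claim, $SLBA_L$ implies that every agent with $c_i\le\ell$ is paid in full. We also need to know that a reallocation does not move the effective threshold.

\begin{lemma}\label{inv}
A reallocation leaves $\ell$, $\cv^L$, $e^L$, $r$ and $A$ unchanged.
\end{lemma}

\begin{proof}
We have $\min\{c_i',\ell\}=\min\{c_i,\ell\}$ for all $i$. If these numbers add up to $e$, then $\lambda=\ell$ in both problems. If they add up to less, then $\ell=L<\lambda$ in both. So $\ell$ is unchanged, and the rest follows from the definitions.
\end{proof}

We can now prove the characterization.

\begin{theorem}\label{main}
Fix $N$ and $L\ge0$. The rule $\psi^L$ satisfies $NAR_L$ and $SLBA_L$. Every rule that satisfies both axioms coincides with $\psi^L$ at every problem that is not bilateral.
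\end{theorem}

\begin{proof}
\textit{Necessity.} Clearly $\psi^L$ satisfies $SLBA_L$. A reallocating coalition $S$ receives $|S|\ell+(e^L/r)\sum_{i\in S}(c_i-\ell)$, which the reallocation does not change, by Lemma~\ref{inv}.

\medskip
\noindent\textit{Sufficiency.} Let $\varphi$ satisfy both axioms, and let $(\cv,e)$ be a problem that is not bilateral. If $e^L=0$, or if at most one agent claims more than $\ell$, then $SLBA_L$ and budget balance determine all awards. Otherwise $\ell=L$, $e^L>0$ and $|A|\ge3$.

Keep $e$ and the claims outside $A$ fixed. A \emph{profile} is a vector $x\in\mathbb{R}^A_+$ with sum $r$. It stands for the problem in which each $i\in A$ claims $L+x_i$. The given problem is one of these, and all of them have the same $e^L$ and effective threshold $L$. The \emph{deviation} of $i\in A$ at a profile is her award under $\varphi$ minus her award under $\psi^L$. Deviations lie in $[-e,e]$. Both rules divide $e$ and pay all claims of at most $L$ in full, so
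\begin{equation}\label{zero}
\text{the deviations add up to $0$, and an agent with $x_i=0$ has deviation $0$.}
\end{equation}

\textit{Step 1: The deviation of $i$ depends only on $x_i$.} There is only one profile with $x_i=r$. For $t<r$, every profile with $x_i=t$ is a reallocation by $A\setminus\{i\}$ of the profile in which these agents share $r-t$ equally. Both rules satisfy $NAR_L$, so the total deviation of $A\setminus\{i\}$ is the same at all such profiles. By \eqref{zero}, so is the deviation of $i$. Denote it by $d_i(t)$.

\textit{Step 2: Every deviation can be doubled.} Suppose $d_i(t)=\delta\neq0$. Giving $t$ to $i$ and $r-t$ to one other agent, we get from \eqref{zero} that
\[
d_j(r-t)=-\delta\qquad\text{for every } j\in A\setminus\{i\}.
\]
Replacing $(i,t,\delta)$ by $(j,r-t,-\delta)$ if necessary, we may therefore assume $t\ge r/2$. Now give $r-t$ to each of two agents $j,k\in A\setminus\{i\}$, and the remaining $2t-r$ to $i$. By \eqref{zero},
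\[
d_i(2t-r)=-d_j(r-t)-d_k(r-t)=2\delta .
\]

Repeating Step~2 yields deviations of absolute value $2^m|\delta|$ for every $m$, which is impossible in $[-e,e]$. Hence all deviations are zero, and $\varphi(\cv,e)=\psi^L(\cv,e)$.
\end{proof}

The next result shows that at bilateral problems the two axioms demand nothing beyond the lower bound itself. Together with Theorem~\ref{main}, it describes all the rules that satisfy them.

\begin{proposition}\label{sharp}
Suppose that a rule coincides with $\psi^L$ at every problem that is not bilateral, and awards at least $\cv^L$ at every bilateral problem. Then it satisfies $NAR_L$ and $SLBA_L$. In particular, the axioms allow a continuum of award vectors at each bilateral problem.
\end{proposition}

\begin{proof}
The rule clearly satisfies $SLBA_L$. Let $\cv'$ be a reallocation of $\cv$ by $S$. We may assume $|S|\ge2$, since otherwise $\cv'=\cv$. By Lemma~\ref{inv}, the two problems have the same set $A\supseteq S$. If $|A|\ge3$, neither is bilateral, and the rule agrees with $\psi^L$ at both. If $|A|=2$, then $S=A$. All other agents are paid in full in both problems, so $S$ receives the same remainder. This proves $NAR_L$.

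At a bilateral problem, let $x_1,x_2>0$ be the two residual claims. The first of the two agents may receive any part of $e^L$ between $\max\{0,e^L-x_2\}$ and $\min\{x_1,e^L\}$. This interval has positive length because $0<e^L<x_1+x_2$.
\end{proof}

\begin{example}\label{ex}
Let $L=2$, $\cv=(1,4,6)$ and $e=7$. Then $\lambda=3$, $\cv^L=(1,2,2)$ and $e^L=2$, so the problem is bilateral, and $\psi^2(\cv,e)=(1,\tfrac83,\tfrac{10}3)$. Consider the rule that selects $(1,2,4)$ here and agrees with $\psi^2$ elsewhere. By Proposition~\ref{sharp}, it satisfies both axioms. Yet it is not a P--CEA rule for any parameter. Under such a rule, losses are proportional to residual claims, so two agents with the same positive loss have the same claim. Here agents $2$ and $3$ both lose $2$.
\end{example}

\begin{remark}
Bilateral problems exist whenever $|N|=2$, and whenever $|N|\ge3$ and $L>0$. To obtain one, let two agents claim $L+1$ and the others $0$, and set $e=2L+1$. Assuming $|N|\ge3$ therefore does not repair the original statement, unless $L=0$.
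\end{remark}

The missing third agent can be supplied by consistency. Let rules now be defined for all finite nonempty sets $N\subset\mathbb{N}$, with all claims paid in full when $e=c_N$. A rule is \emph{consistent} if, whenever a nonempty subgroup redivides the sum of its awards according to the rule, each member receives her original award.

\begin{corollary}\label{cons}
With a variable population, a rule satisfies $NAR_L$, $SLBA_L$ and consistency if and only if it is $\psi^L$.
\end{corollary}

\begin{proof}
The awards of $\psi^L$ have the form $\min\{c_i,\ell\}+\theta\max\{c_i-\ell,0\}$, where $(\ell,\theta)$ lies on the path that runs straight from $(0,0)$ to $(L,0)$ and then to $(L,1)$. Each award is non-decreasing along this path, so the total paid to a subgroup determines the awards within it. Hence $\psi^L$ is consistent.

Conversely, let $\varphi$ satisfy the three axioms. By Theorem~\ref{main}, it suffices to consider a bilateral problem $(\cv,e)$. Add an agent who claims $L$, and add $L$ to the estate. The new problem has the same $e^L$ and has $|A|=3$. So $\varphi$ and $\psi^L$ agree there, and both pay the newcomer $L$. Removing her and applying consistency to both rules gives $\varphi(\cv,e)=\psi^L(\cv,e)$.
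\end{proof}

\section{Dual Analysis}

Return to a fixed population. The \emph{dual} of a rule is defined by $\varphi^d(\cv,e)=\cv-\varphi(\cv,c_N-e)$ for $e>0$, and it awards nothing when $e=0$. For $e>0$, let $\ell^d$ be the effective threshold of the problem $(\cv,c_N-e)$. The \emph{dual axioms}, imposed when $e>0$, are $NAR_L$ with $\ell^d$ in place of $\ell$, and the lower bound on losses
\[
c_i-\varphi_i(\cv,e)\ge\min\{c_i,\ell^d\}\qquad\text{for all } i\in N.
\]
This bound differs from the inequality $c_i-\varphi_i(\cv,e)\le\max\{c_i-L,0\}$ printed in Section~4 of \citet{bekm2026}, which rearranges to $SLBA_L$ itself.

\begin{corollary}
The dual of $\psi^L$ satisfies the two dual axioms. Every rule that satisfies them coincides with the dual of $\psi^L$ at every problem $(\cv,e)$ with $e>0$ for which $(\cv,c_N-e)$ is not bilateral.
\end{corollary}

\begin{proof}
The losses under $\varphi$ at $(\cv,e)$ are the awards under $\varphi^d$ at $(\cv,c_N-e)$. A reallocation preserves $c_N$ and the total claim of the coalition, so it preserves the coalition's award exactly when it preserves its loss. Both original axioms hold trivially at a zero estate. Thus $\varphi$ satisfies the dual axioms if and only if $\varphi^d$ satisfies $NAR_L$ and $SLBA_L$. Now apply Theorem~\ref{main}.
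\end{proof}

\section{Conclusion}

Outside bilateral problems, $NAR_L$ and $SLBA_L$ force the P--CEA awards for a simple reason: two agents can be given the same deviation, and a third must offset both. At a bilateral problem there is no third agent, and the axioms allow any division of the residual estate that respects the claims. With a variable population, consistency supplies that agent and completes the characterization.

\begin{thebibliography}{99}

\bibitem[Acz\'el(1966)]{aczel1966}
Acz\'el, J. (1966). \emph{Lectures on Functional Equations and Their Applications}. Academic Press.

\bibitem[Acz\'el et~al.(1984)]{anw1984}
Acz\'el, J., Ng, C.~T., and Wagner, C. (1984). Aggregation theorems for allocation problems. \emph{SIAM Journal on Algebraic and Discrete Methods}, 5(1), 1--8.

\bibitem[Aigner and Ziegler(2018)]{az2018}
Aigner, M., and Ziegler, G.~M. (2018). Cotangent and the Herglotz trick. In \emph{Proofs from THE BOOK}, 6th edition. Springer.

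\bibitem[Bandyopadhyay et~al.(2026)]{bekm2026}
Bandyopadhyay, A., Ertemel, S., Kumar, R., and Mukherjee, S. (2026). Integrating proportionality and egalitarianism in claims problems. arXiv:2605.26948.

\bibitem[Chun(1988)]{chun1988}
Chun, Y. (1988). The proportional solution for rights problems. \emph{Mathematical Social Sciences}, 15, 231--246.

\bibitem[Hyers(1941)]{hyers1941}
Hyers, D.~H. (1941). On the stability of the linear functional equation. \emph{Proceedings of the National Academy of Sciences}, 27, 222--224.

\bibitem[Ju et~al.(2007)]{jms2007}
Ju, B.-G., Miyagawa, E., and Sakai, T. (2007). Non-manipulable division rules in claim problems and generalizations. \emph{Journal of Economic Theory}, 132, 1--26.

\bibitem[Mart\'inez and Moreno-Ternero(2025)]{mm2025}
Mart\'inez, R., and Moreno-Ternero, J.~D. (2025). Proportional redistribution. arXiv:2511.23374.

\bibitem[Moulin(1985)]{moulin1985}
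Moulin, H. (1985). Egalitarianism and utilitarianism in quasi-linear bargaining. \emph{Econometrica}, 53, 49--67.

\bibitem[Moulin(1987)]{moulin1987}
Moulin, H. (1987). Equal or proportional division of a surplus, and other methods. \emph{International Journal of Game Theory}, 16, 161--186.

\bibitem[O'Neill(1982)]{oneill1982}
O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences}, 2, 345--371.

\bibitem[Thomson(2019)]{thomson2019}
Thomson, W. (2019). \emph{How to Divide When There Isn't Enough}. Cambridge University Press.

\bibitem[Wright and Weigert(2019)]{ww2019}
Wright, V.~J., and Weigert, S. (2019). Gleason-type theorems from Cauchy's functional equation. \emph{Foundations of Physics}, 49, 594--606.

\end{thebibliography}
\end{document}
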